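\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\bm 1\{#1\}}

\title{Cooperative Contextual Bandits with Heavy Tails:\\ A Quadratic Communication Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ agents on a connected network who face the same $d$-dimensional linear bandit for $T$ rounds, with arbitrary changing action sets and rewards that need only have a moment of order $1+\varepsilon$. We show that the benefit of cooperation appears abruptly, at about $d^2$ bits of communication per agent. With two actions per round and a polynomially long horizon, the optimal group regret below this threshold is $\tilde\Theta(Md^{\varepsilon/(1+\varepsilon)}T^{1/(1+\varepsilon)})$, which agents also achieve in silence. A polylogarithmic factor above it, the optimal group regret is $\tilde\Theta(d^{\varepsilon/(1+\varepsilon)}(MT)^{1/(1+\varepsilon)})$, which unlimited communication cannot improve. For unrestricted action sets, finite variance and $M\ge d$, the optimal regret $\tilde O(d\sqrt{MT})$ takes $\tilde\Theta(Md^2)$ bits in total. Earlier bounds for this problem, under sub-Gaussian noise, were $\Omega(Md)$ and $\tilde O(M^{3/2}d^3)$. Our lower bound covers every interactive protocol, and our algorithm runs on every connected graph with only an additive cost for delay.
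\end{abstract}

\section{Introduction}
Cooperative bandits model a group of learners who make separate decisions in a shared environment and pool their experience over a network. Two questions organize the subject: how much can cooperation reduce regret, and how much communication does the reduction require? We study both for linear contextual bandits.

The agents are the vertices of a connected graph $\mathcal G=(V,E)$ with $|V|=M$. In round $t=1,\dots,T$, agent $v$ is shown an action set $\mathcal A_{v,t}\subset\mathbb R^d$ and picks $A_{v,t}\in\mathcal A_{v,t}$. It receives a reward $X_{v,t}$ with mean $\ip{A_{v,t}}{\theta_*}$, where the unknown vector $\theta_*$ is common to all agents. Performance is measured by the \textit{group regret}
\begin{equation}
R_{\mathcal G}(T)=\sum_{v\in V}R_v(T),\qquad R_v(T)=\E\sum_{t=1}^T\max_{a\in\mathcal A_{v,t}}\ip{a-A_{v,t}}{\theta_*}.
\end{equation}

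\begin{definition}[Heavy-Tailed Rewards]\label{def:tails}
Let $\varepsilon\in(0,1]$. Rewards are $(1+\varepsilon)$-heavy tailed if $\E|X_{v,t}|^{1+\varepsilon}\le1$, conditionally on the past and on the chosen action. Throughout, we write $\beta=\varepsilon/(1+\varepsilon)$.
\end{definition}

Dubey and Pentland~\cite{dubey} treated such rewards in the cooperative multi-armed bandit, using a protocol that forwards individual observations. They left the contextual case open, pointing to the difficulty of robust multivariate estimation and to the effect of delays. The communication needed in the contextual case has been unknown even for Gaussian noise. For a fixed action set, or for action sets drawn from a known distribution, $\tilde O(d)$ numbers per agent suffice~\cite{wang,amani}. For arbitrary action sets, the standard algorithms repeatedly exchange $d\times d$ matrices~\cite{wang,he}. Since $\theta_*$ has only $d$ coordinates, one might hope that $\tilde O(d)$ bits per agent always suffice. We show that they do not.

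\textbf{Contributions}. Our first contribution is a lower bound (Theorem~\ref{thm:lower}). There is a distribution over two-action problems on which every agent that sends and receives at most $c\varepsilon d^2\ln T$ bits has regret $\Omega(d^\beta T^{1-\beta})$. Up to a logarithmic factor, this is the regret of an isolated agent. The bound holds however many other agents there are and however much they communicate among themselves. For $\varepsilon=1$ it holds with Gaussian noise. To our knowledge, it is the first lower bound for cooperative linear bandits that is superlinear in $d$ per agent.

Next, we give an algorithm, \textsc{Coop-Newton}, that sends $\tilde O(d^2)$ bits across each edge of a spanning tree over the whole horizon (Theorem~\ref{thm:upper}). With at most $K$ actions per round, its group regret is
\[
\tilde O\Big(\sqrt{\min\{K,d\}}\;d^\beta(MT)^{1-\beta}+dM\big(1+\mathrm{diameter}(\mathcal G)\big)\Big).
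\]
The action sets may be infinite and may be chosen adaptively. The algorithm truncates only scalar rewards, and needs no multivariate robust estimator.

Together, these results locate the threshold described in the abstract, on every connected graph and for every $\varepsilon$ (Theorem~\ref{thm:threshold}). They also determine the communication complexity of the usual finite-variance problem with unrestricted action sets, up to logarithmic factors, when $M\ge d$ (Corollary~\ref{cor:large}).

\section{Related Work}
\textbf{Cooperative Decision-Making}. Korda et al.~\cite{korda} study linear contextual bandits in which agents gossip Gram matrices. The closest work to ours is that of Wang et al.~\cite{wang}. For changing action sets and sub-Gaussian noise, they obtain regret $\tilde O(d\sqrt{MT})$ by exchanging $\tilde O(M^{3/2}d^3)$ numbers with a server. In an asynchronous model, He et al.~\cite{he} use $\tilde O(dM^2)$ exchanges, each carrying a $d\times d$ matrix. Fan et al.~\cite{fan} obtain the finite-action rate $\tilde O(\sqrt{dMT})$ for oblivious action sets, again by exchanging matrices.

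Amani et al.~\cite{amani} prove an $\Omega(Md)$ lower bound, and match it up to logarithmic factors for stochastic action sets with a known distribution. Salgia and Zhao~\cite{salgia} study bit complexity for a fixed action set, and Min et al.~\cite{min} prove an $\Omega(Md)$ bound for linear MDPs. Qiu et al.~\cite{qiu} treat a different, adversarial objective with $O(d)$ communication per agent in every round.

\textbf{Heavy-Tailed Bandits}. Bubeck et al.~\cite{bubeck} introduced truncation and related estimators to bandits. For a single agent with changing action sets, Shao et al.~\cite{shao} obtain regret $\tilde O(dT^{1-\beta})$, and Xue et al.~\cite{xue} obtain $\tilde O(\sqrt d\,T^{1-\beta})$ with finitely many actions. For a fixed action set, Tajdini et al.~\cite{tajdini} prove an upper bound of $\tilde O(d^{1/2+\beta}T^{1-\beta})$ and a lower bound of $\Omega(d^{2\beta}T^{1-\beta})$. Our algorithm attains their upper bound with $MT$ in place of $T$. The rare large rewards in our hard instances follow~\cite{bubeck,tajdini}.

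\textbf{Communication and Sketching}. Solving a linear system whose rows are spread over $M$ servers takes $\tilde\Theta(d^2+Md)$ bits with randomization, when the entries have logarithmic precision~\cite{vempala}. Our bound of $Md^2$ is larger because each agent needs answers while the data are still arriving. Its Fourier step is in the spirit of the work of Rao and Yehudayoff~\cite{rao} on the exact gap-Hamming problem, and we prove the version we need from scratch.

The algorithm builds on three known tools. These are the reduction from bandits to regression~\cite{squarecb} with a log-determinant barrier~\cite{foster}, the online Newton step~\cite{hazan}, and online leverage-score sampling~\cite{cohen}. Calandriello et al.~\cite{calandriello} combined the last two for a single learner. Our addition is to let the sampling coins decide when the network synchronizes, so that the estimate changes only $\tilde O(d)$ times and each change costs $\tilde O(d)$ bits per link.

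\section{Preliminaries}
\textbf{Linear Contextual Bandit}. The parameter satisfies $\|\theta_*\|\le1$. Each action set is a nonempty compact subset of the Euclidean unit ball with at most $K$ elements, where $K=\infty$ is allowed. Given the past and the actions of a round, the rewards of that round are independent and satisfy Definition~\ref{def:tails}. An instance is \textit{oblivious} if its action sets are fixed before play. Our lower bounds use oblivious instances. Our upper bound lets the action sets depend on everything that happened in earlier rounds.

\textbf{Cooperative Problem Setting}. The agents know $d,K,T,\varepsilon$ and $\mathcal G$. We write $N=MT$, $\kappa=\min\{K,d\}$ and $\gamma_*=\mathrm{diameter}(\mathcal G)$. The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ hides powers of $\ln N$.

\begin{assumption}[Communication Protocol]\label{ass:protocol}
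Policies obey the following rules.
\begin{enumerate}
\item After each round, an agent may send a message to each neighbor. It arrives before the next round.
\item An agent's actions and messages are arbitrary measurable functions of its own observations, the messages it has received, and a shared random seed.
\item A message is a word of a fixed prefix-free binary code. It records its sender, receiver and round, along with an arbitrary payload.
\end{enumerate}
\end{assumption}

\begin{definition}[Communication Cost]
The \textit{traffic} $B_v$ of agent $v$ is the expected total length of the messages it sends or receives. A policy has \textit{cost} at most $B$ if the expected total length of all messages, $\frac12\sum_vB_v$, is at most $B$ on every instance.
\end{definition}

The third rule charges for information conveyed through timing. Charging only for payloads, at a minimum of one bit per message, changes costs by a factor $O(\ln N)$.

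\section{Lower Bounds}
The lower bound has two parameters. The horizon is split into $m$ phases, and in each phase an agent has $r$ binary choices to get right. Complete proofs are in the appendix.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $m,r\ge1$ be integers with $mr\le d/3000$, and let $T\ge d^{64/\varepsilon}$. There is a distribution over oblivious instances with $K\le2^r$ such that, for every policy and every agent $v$,
\[
B_v\le c\,\varepsilon\,md\ln T\quad\Longrightarrow\quad R_v(T)\ge\tfrac1{600}(mr^2)^\beta\,T^{1-\beta}.
\]
Here $B_v$ and $R_v(T)$ are averaged over the instance. Consequently, every policy of cost at most $\frac c4\varepsilon Mmd\ln T$ has $R_{\mathcal G}(T)\ge\frac M{1200}(mr^2)^\beta T^{1-\beta}$ on some instance. For $\varepsilon=1$, the noise can be taken i.i.d.\ $\mathcal N(0,1/4)$.
\end{theorem}

\textit{Proof (sketch)}. We draw random vectors $a_1,\dots,a_m$ of dimension about $d/2$ and random bits $\omega_1,\dots,\omega_m$, and set $u_j=\sum_{i\le j}\omega_ia_i$. The action sets are built so that acting well in phase $j$ requires an accurate inner product between $u_j$ and a vector seen only by the agent. At the same time, nothing observed anywhere in the network before phase $j$ depends on $\omega_j$.

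To be prepared for both values of $\omega_j$, the agent would need to know both $u_{j-1}$ and $u_{j-1}+a_j$, and hence $a_j$. An entropy argument shows that it can afford this in only a few phases. When it is unprepared, a Fourier argument shows that the inner product costs $\Omega(\varepsilon d\ln T)$ further bits, even with interaction. Without those bits, it has only its own rewards to learn from.

\begin{remark}
The vector $\theta_*$ in this construction has a description of $O(d\ln T)$ bits. Anyone who knew it at the start could give it to the agent cheaply. The quadratic cost arises because the network learns $\theta_*$ gradually, and each useful partial description soon becomes obsolete.
\end{remark}

\begin{remark}
The proof does not use the shape of $\mathcal G$, so it also covers networks with a central server. We have not optimized the exponent in $T\ge d^{64/\varepsilon}$, whose main role is to ensure $\|\theta_*\|\le1$. If $\|\theta_*\|\le d^{16}$ is allowed, with mean rewards still in $[-1,1]$, the same proof with $Q=d^2$ works for all $T\ge2mr^2$, with $\ln d$ in place of $\varepsilon\ln T$.
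\end{remark}

\section{Cooperative Newton Updates}
The agents share an estimate $\theta$ and a matrix $\bm H$. The matrix is a randomly sampled substitute for the Gram matrix of all their actions, and it is never transmitted. Each agent rebuilds it from the few action vectors that are broadcast.

\subsection{Choosing Actions}
Given $\theta$ and an action set $\mathcal A$, an agent draws its action from a distribution
\begin{equation}\label{eq:barrier}
\nu(\mathcal A,\theta)\in\arg\max_{\nu}\Big\{\E_{a\sim\nu}\ip a\theta+\tfrac1\eta\ln\det\E_{a\sim\nu}[aa^\top]\Big\}.
\end{equation}
The maximum is over distributions on $\mathcal A$, and the determinant is taken on the span of $\mathcal A$. This concave program is a version of the barrier of Foster et al.~\cite{foster}.

\subsection{Sharing Information}
Assume $N\ge\max\{d,2\}$, and set
\[
U=(N/d)^{1-\beta},\qquad \zeta=(d/N)^\beta,\qquad \lambda=16(1+2\ln N),\qquad \eta=\frac{\sqrt\kappa}{\zeta\ln N}.
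\]
Let $[x]$ denote $x$ with each coordinate rounded toward zero to a multiple of $N^{-6}$. Let $\mathrm{Proj}_{\bm H}$ be the projection onto the Euclidean unit ball in the norm $\|x\|_{\bm H}=\sqrt{x^\top\bm Hx}$. We order the pulls of the whole network by round, and within a round by agent.

\begin{algorithm}[h]
\caption{\textsc{Coop-Newton}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\theta\leftarrow0$, $\bm H\leftarrow\bm I$.
\FOR{each epoch}
\REPEAT
\FOR{each agent $v$ in the current round $t$, making pull $i=(t,v)$}
\STATE Play $A_i\sim\nu(\mathcal A_{v,t},\theta)$ and observe $X_i$.
\STATE $x_i\leftarrow[A_i]$, \quad $\tilde X_i\leftarrow X_i\ind{|X_i|\le U}$, \quad $p_i\leftarrow\min\{1,\lambda x_i^\top\bm H^{-1}x_i\}$.
\STATE Flag pull $i$ with probability $p_i$, using a fresh coin.
\ENDFOR
\UNTIL{some pull is flagged}
\STATE Let $i_*$ be the first flagged pull, and $I$ the pulls of this epoch up to and including $i_*$.
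\STATE Each agent $v$ computes $g_v\leftarrow\sum(\ip{x_i}\theta-\tilde X_i)x_i$ over its own pulls $i\in I$ with $p_i<1$.
\STATE $\bm H\leftarrow\bm H+x_{i_*}x_{i_*}^\top/p_{i_*}$.
\STATE If $\operatorname{tr}\bm H>2N^2$, \textit{abort}: stop communicating and play arbitrarily.
\STATE $\theta\leftarrow\big[\mathrm{Proj}_{\bm H}\big(\theta-2\bm H^{-1}\sum_v[g_v]\big)\big]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The end of an epoch is implemented by six sweeps of a rooted spanning tree of depth at most $\gamma_*$.
\begin{enumerate}
\item An agent that flags a pull sends an alarm toward the root. Each agent sends or forwards at most one alarm per epoch.
\item On its first alarm, the root broadcasts a stop signal.
\item The index of the earliest flagged pull is passed up the tree, taking minima along the way.
\item The root broadcasts this index $i_*$.
\item The vectors $[g_v]$ are summed up the tree, and $x_{i_*}$ is passed to the root.
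\item The root broadcasts $x_{i_*}$ and the new $\theta$. Every agent computes $p_{i_*}$ and the new $\bm H$.
\end{enumerate}
If $i_*$ is made in round $t$, the next epoch starts in round $t+6\gamma_*+1$. Pulls between $i_*$ and that round use the old $\theta$, and their data are discarded.

\begin{theorem}[Upper Bound]\label{thm:upper}
On every connected graph, Algorithm~\ref{alg:main} sends at most $Cd^2\ln^3N$ bits across each edge of the spanning tree, and none across other edges. Its group regret satisfies
\[
R_{\mathcal G}(T)\le C\sqrt\kappa\;d^\beta N^{1-\beta}\ln N+CdM(1+\gamma_*)\ln^2N.
\]
\end{theorem}

\textit{Proof (sketch)}. Each epoch multiplies $\det\bm H$ by at least $1+1/\lambda$, so there are $O(d\ln^2N)$ epochs. An epoch ends at its first flag, so its unflagged pulls have small total leverage, and a single Newton step can absorb them all. Sampling increases $\|\theta-\theta_*\|^2_{\bm H}$ by the squared prediction error of the epoch, in expectation, and the Newton step decreases it by a larger multiple of that error. This bounds the total prediction error without requiring $\bm H$ to approximate the Gram matrix spectrally. The rule~\eqref{eq:barrier} converts prediction error into regret.

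\section{The Communication Threshold}
Let $\mathcal R(B)$ be the smallest worst-case group regret among policies of cost at most $B$, when there are two actions per round.

\begin{theorem}[Communication Threshold]\label{thm:threshold}
Let $\mathcal G$ be any connected graph, and let $d\ge3000$ and $T\ge d^{64/\varepsilon}$.
\begin{enumerate}
\item If $B\le c\,\varepsilon Md^2\ln T$, then
\[
c\,Md^\beta T^{1-\beta}\le\mathcal R(B)\le CMd^\beta T^{1-\beta}\ln T.
\]
\item If $B\ge CMd^2\ln^3N$ and $T\ge dM^\varepsilon((1+\gamma_*)\ln N)^{1+\varepsilon}$, then
\[
c\,d^\beta(MT)^{1-\beta}\le\mathcal R(B)\le Cd^\beta(MT)^{1-\beta}\ln N.
\]
\end{enumerate}
The first upper bound needs no communication, and the second lower bound holds for unlimited communication.
\end{theorem}

Up to logarithmic factors, the entire gain of $M^\beta$ from cooperation is therefore realized within a polylogarithmic window of budgets around $Md^2$. The same holds for any constant number of actions.

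For unrestricted action sets and $\varepsilon=1$, even a single learner making all $MT$ decisions has regret $\Omega(d\sqrt{MT})$ once $MT\ge d^2$~\cite[Theorem~24.2]{book}. The next result gives the price of attaining this rate.

\begin{corollary}[Unrestricted Action Sets]\label{cor:large}
Let $\varepsilon=1$, $K=\infty$, $d\ge3000$ and $T\ge\max\{d^{64},M(1+\gamma_*)^2\}$. Group regret $O(d\sqrt{MT}\ln^2N)$ is achievable at cost $O(Md^2\ln^3N)$. Conversely, suppose a policy guarantees group regret at most $\Lambda d\sqrt{MT}$, where $M\ge C\Lambda^2$. Then its cost is at least
\[
c\,Md\,\min\{d,\,M/\Lambda^2\}\,\ln T,
\]
even if the guarantee is required only under Gaussian noise.
\end{corollary}

\section{Conclusion}
We have shown that about $d^2$ bits per agent are necessary and sufficient for a network to learn a linear contextual bandit at the centralized rate. This holds under heavy tails for a constant number of actions, and under finite variance for unrestricted action sets when $M\ge d$. Neither the tails nor the topology moves the threshold by a polynomial factor.

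Several questions remain. Our bounds on the threshold differ by logarithmic factors, and the lower bound needs a long horizon. For unrestricted action sets, Theorem~\ref{thm:lower} gives a trade-off between regret and budgets below $Md^2$, which we have not matched. The exact cost for $M\ll d$ is likewise undetermined. Finally, our regret grows as $\sqrt K$ for $K\le d$. It would be useful to obtain the logarithmic dependence on $K$ that is possible for oblivious action sets, at the same communication cost.

\appendix
\section{Appendix}
\subsection{A Lemma on Signs of Inner Products}
In this subsection and the next, $\log$ and the entropy $\mathsf H$ are in base 2. Set
\[
n=\lfloor d/2\rfloor,\qquad Q=\lfloor T^{\varepsilon/32}\rfloor.
\]
The hypotheses of Theorem~\ref{thm:lower} give $n\ge1500$, $mr\le n/1000$ and $Q\ge d^2\ge2^{16}$.

Let $\mathcal T_k$ be the law of the difference of two independent uniform elements of $\{0,\dots,k-1\}$. Its characteristic function satisfies
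\begin{equation}\label{eq:fejer}
0\le\varphi_k(\phi)=\Big(\frac{\sin(k\phi/2)}{k\sin(\phi/2)}\Big)^2\le\min\Big\{1,\frac{\pi^2}{k^2\phi^2}\Big\}\qquad\text{for }|\phi|\le\pi.
\end{equation}
A \textit{query} is a pair $(y,\xi)$ drawn as follows. The vector $y\in\mathbb Z^n$ has i.i.d.\ coordinates with law $\mathcal T_{Q^{11}}$. Independently, $\xi=\sigma(2Q^8+\xi')$, where $\sigma$ is a uniform sign and $\xi'\sim\mathcal T_{Q^8}$ is independent of $\sigma$. Thus $\sigma=\operatorname{sign}\xi$ and $Q^8\le|\xi|\le3Q^8$.

Let $\mathcal W=\mathbb Z\cap[-Q^{13}/3,Q^{13}/3]$, so that $|\mathcal W|\le Q^{13}$. Since $nm\le Q/4$, both $\ip uy$ and $\ip uy-\xi$ lie in $\mathcal W$ for every $u\in\{0,\dots,mQ\}^n$.

\begin{lemma}\label{lem:sign}
Let $u\in\{0,\dots,mQ\}^n$ have probability mass function $P$, and let $(y,\xi)$ be an independent query. Let $F(u,y,w)=\sum_\ell f_\ell(u)g_\ell(y,w)$ be a sum of at most $2Q^{n/16}$ terms. Suppose that $|f_\ell|,|g_\ell|,|F|\le1$ for all $u$, $y$ and $w\in\mathcal W$, and that $f_\ell(u)=0$ whenever $P(u)>Q^{-n/4}$. Then
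\[
\big|\E\big[\sigma\,F(u,y,\ip uy-\xi)\big]\big|\le1/20.
\]
\end{lemma}
\begin{proof}
For integers $k$, let $h(k)=\E[\sigma\ind{\xi=k}]$. Its Fourier transform is
\[
\hat h(\phi)=\E[\sigma e^{-\mathrm i\phi\xi}]=-\mathrm i\sin(2Q^8\phi)\,\varphi_{Q^8}(\phi).
\]
By Fourier inversion, the expectation in the lemma equals
\[
\sum_{w\in\mathcal W}\E\big[F(u,y,w)\,h(\ip uy-w)\big]=\sum_{w\in\mathcal W}\frac1{2\pi}\int_{-\pi}^{\pi}\hat h(\phi)e^{-\mathrm i\phi w}\,\Gamma_w(\phi)\,d\phi,
\]
where $\Gamma_w(\phi)=\E[F(u,y,w)e^{\mathrm i\phi\ip uy}]$ has modulus at most 1. We split the integral into three ranges.

For $|\phi|\le6Q^{-11}$ we use $|\hat h(\phi)|\le2Q^8|\phi|$. This range contributes at most
\[
Q^{13}\cdot\frac1{2\pi}\cdot2Q^8\cdot36Q^{-22}\le\frac{12}Q.
\]

For $|\phi|\ge\pi Q^{-2}$ we use~\eqref{eq:fejer}. This range contributes at most
\[
Q^{13}\cdot\frac1{\pi}\int_{\pi Q^{-2}}^\infty\frac{\pi^2}{Q^{16}\phi^2}\,d\phi=\frac1Q.
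\]

In the remaining range, $|k\phi|\le\pi$ whenever $|k|\le mQ$. So~\eqref{eq:fejer} gives
\[
\sum_{|k|\le mQ}\varphi_{Q^{11}}(k\phi)\le1+2\sum_{k\ge1}\frac{\pi^2}{36k^2}\le2.
\]
By the Cauchy--Schwarz inequality in $y$, each term of $F$ satisfies
\begin{align*}
\big|\E[f_\ell(u)g_\ell(y,w)e^{\mathrm i\phi\ip uy}]\big|^2
&\le\E_y\big|\E_u[f_\ell(u)e^{\mathrm i\phi\ip uy}]\big|^2\\
&\le\sum_{u,u'}P(u)P(u')|f_\ell(u')|\prod_{k=1}^n\varphi_{Q^{11}}\big(\phi(u_k-u'_k)\big)\le Q^{-n/4}2^n.
\end{align*}
Since $Q\ge2^{16}$, it follows that $|\Gamma_w(\phi)|\le2Q^{n/16}Q^{-n/8}2^{n/2}\le2Q^{-n/32}$. This range contributes at most $2Q^{13-n/32}\le2/Q$. The three contributions total at most $15/Q\le1/20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{The instance}. Set
\[
L=\lfloor T/m\rfloor,\qquad\alpha=r^2/L,\qquad\tau=\alpha^\beta/2,\qquad\Delta=\tau/(30r).
\]
Then $\alpha\le d^2/T\le T^{-1/2}$. Since $\beta\ge\varepsilon/2$, we have $\Delta\le T^{-\varepsilon/4}\le Q^{-8}$.

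Draw $a_1,\dots,a_m$ uniformly from $\{0,\dots,Q-1\}^n$ and $\omega_1,\dots,\omega_m$ uniformly from $\{0,1\}$, all independently. Write $\bm a=(a_1,\dots,a_m)$ and $u_j=\sum_{i\le j}\omega_ia_i$. The parameter is
\[
\theta_*=\Delta Q^6\,(u_m,\,-\omega,\,-1)\in\mathbb R^n\times\mathbb R^m\times\mathbb R,
\]
padded with zeros to dimension $d$. Its norm is at most $\Delta Q^6\sqrt d\,mQ\le\Delta Q^8\le1$.

Divide the first $mL$ rounds into $m$ phases of length $L$. Any later rounds have the action set $\{0\}$. For each agent and each phase $j$, draw $r$ fresh independent queries. A query $(y,\xi)$ of phase $j$ defines the vector
\[
x=(y,z,w),\qquad z_i=\ip{a_i}y\ind{i>j}\quad(1\le i\le m),\qquad w=\ip{u_j}y-\xi,
\]
again padded with zeros. The coordinates $z$ cancel the contribution of future bits:
\begin{equation}\label{eq:cancel}
\ip x{(u_m,-\omega,-1)}=\ip{u_m}y-\sum_{i>j}\omega_i\ip{a_i}y-\ip{u_j}y+\xi=\xi.
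\end{equation}
Let $x_1,\dots,x_r$ be the agent's vectors in the phase. Throughout the phase, its action set is
\[
\Big\{Q^{-14}\sum_{k=1}^rs_kx_k:\ s\in\{-1,1\}^r\Big\}.
\]
This set lies in the unit ball whenever all coordinates of the $x_k$ lie in $\mathcal W$, because $r\sqrt d\le Q$. We reveal $x_1,\dots,x_r$ to the agent and let it choose $s$, which can only help it. By~\eqref{eq:cancel}, the mean reward of $s$ is $\mu=\Delta Q^{-8}\sum_ks_k\xi_k$. Each $k$ with $s_k\ne\operatorname{sign}\xi_k$ thus adds at least $2\Delta$ to the regret of the round.

The reward is $b(\mu+\tau G)/\alpha$, where $b\sim\mathrm{Bernoulli}(\alpha)$ and $G\sim\mathcal N(0,1)$ are fresh \textit{noise variables}. It has mean $\mu$. As $|\mu|\le3r\Delta\le\tau$, its absolute moment of order $1+\varepsilon$ is at most $\alpha^{-\varepsilon}(2\tau)^{1+\varepsilon}=1$. Moreover,
\begin{equation}\label{eq:kl}
L\alpha\,\frac{(3\Delta)^2}{2\tau^2}=\frac1{200}.
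\end{equation}
When $\varepsilon=1$ we have $\Delta=1/(60\sqrt L)$. We may then keep this $\Delta$ and use $(\alpha,\tau)=(1,1/2)$ in the rewards. The noise becomes Gaussian, and both the moment bound and~\eqref{eq:kl} still hold.

\textbf{The agent's information}. Fix an agent $v$ satisfying the traffic bound. Since $n\ge d/3$ and $\log Q\ge(\varepsilon/64)\log T$, a small enough $c$ ensures
\begin{equation}\label{eq:budget}
B_v\le10^{-3}\,mn\log Q.
\end{equation}
The \textit{transcript} of $v$ is the concatenation, in a fixed chronological order, of all messages it sends or receives. By Assumption~\ref{ass:protocol}, it determines these messages together with their links and rounds. Prefixing it with its length in unary shows that its entropy is at most $2B_v+1$.

Fix also $k\in\{1,\dots,r\}$. For $0\le j\le m$, let $Z_j$ consist of:
\begin{itemize}
\item the shared seed and the bits $\omega_1,\dots,\omega_j$;
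\item the noise variables and the transcript of $v$ in phases $1,\dots,j$;
\item the values $y,\xi,\ip{a_1}y,\dots,\ip{a_m}y$ for every query of $v$, except its $k$-th query in each phase after $j$.
\end{itemize}
Then $Z_j$ determines $Z_{j-1}$, as well as everything $v$ has seen by the end of phase $j$. By~\eqref{eq:cancel}, no agent's action sets or rewards before phase $j$ involve $\omega_j$. Hence
\begin{equation}\label{eq:fresh}
\omega_j\text{ is independent of }(\bm a,Z_{j-1}).
\end{equation}
Apart from the transcript and $m^2r$ inner products with values in $\mathcal W$, the components of $Z_m$ are jointly independent of $\bm a$. By~\eqref{eq:budget} and $mr\le n/1000$, the mutual information therefore satisfies
\begin{equation}\label{eq:info}
\mathsf I(\bm a;Z_m)\le13m^2r\log Q+2B_v+1\le0.015\,mn\log Q+1.
\end{equation}

\textbf{Step 1: $u_j$ is often unpredictable}. Let $Y_j=(Z_{j-1},a_{j+1},\dots,a_m)$. The two candidates for $u_j$ are $u^{(0)}=u_{j-1}$ and $u^{(1)}=u_{j-1}+a_j$. Call a candidate \textit{predictable} if its realized value has probability greater than $Q^{-n/4}$ under its own conditional law given $Y_j$. Let $\rho_j$ be the probability that both candidates are predictable.

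Given $Y_j$, each candidate has at most $Q^{n/4}$ such values. So when both are predictable, $a_j=u^{(1)}-u^{(0)}$ lies in a set of size at most $Q^{n/2}$ determined by $Y_j$. This gives
\[
\mathsf H(a_j\mid Y_j)\le1+(1-\rho_j/2)\,n\log Q.
\]
On the other hand, by the chain rule,
\[
\sum_{j=1}^m\mathsf H(a_j\mid Y_j)\ge\sum_{j=1}^m\mathsf H(a_j\mid Z_m,a_{j+1},\dots,a_m)=mn\log Q-\mathsf I(\bm a;Z_m).
\]
Combining these with~\eqref{eq:info}, we obtain $\frac1m\sum_j\rho_j\le0.03+4/(n\log Q)\le0.04$.

By~\eqref{eq:fresh}, the selected candidate $u_j=u^{(\omega_j)}$ is unpredictable with probability at least $(1-\rho_j)/2$. Also by~\eqref{eq:fresh}, the law of $u_j$ given $Y_j$ and $\omega_j=e$ is the law of $u^{(e)}$ given $Y_j$.

Let $\mathcal E_j$ be the event that the selected candidate is unpredictable and that the transcript of $v$ in phase $j$ has at most $(n/16)\log Q$ bits. Markov's inequality and~\eqref{eq:budget} give
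\begin{equation}\label{eq:good}
\frac1m\sum_{j=1}^m\Prob(\mathcal E_j)\ge0.48-0.016\ge0.45.
\end{equation}

\textbf{Step 2: the agent's own rewards reveal little}. Fix a phase $j$. Let $(y,\xi)$ be the $k$-th query of $v$ in that phase, and let $\sigma=\operatorname{sign}\xi$ and $w=\ip{u_j}y-\xi$. Let $\Prob'$ be the experiment in which the term $\Delta Q^{-8}s_k\xi$ is omitted from the mean rewards of $v$ during phase $j$, with nothing else changed.

Condition on the instance, the seed, and all noise variables except those of $v$ in phase $j$. The $L$ rewards of $v$ then determine all actions and messages in the phase. The omitted term is at most $3\Delta$ in absolute value. By the chain rule and~\eqref{eq:kl}, the two laws of these rewards have Kullback--Leibler divergence at most $1/200$ nats. By Pinsker's inequality, every event determined by the conditioned variables and these rewards has probabilities under $\Prob$ and $\Prob'$ that differ by at most $1/20$.

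\textbf{Step 3: a short transcript reveals little}. Fix a round of phase $j$, and let $s_k$ be the $k$-th sign chosen by $v$ in that round. We work under $\Prob'$, conditionally on $(Y_j,\omega_j)$.

Let $O$ consist of $\bm a$ and the queries and noise variables of all other agents. It determines $u_j$. Let $\chi$ denote the noise variables of $v$ in phase $j$. Under the conditioning, $O$, $y$, $\xi$ and $\chi$ are independent, and $(y,\xi)$ still has the law of a query.

The behavior of the other agents in phase $j$ is determined by $O$ and the messages they receive from $v$. The behavior of $v$ is determined by $(y,w,\chi)$ and the messages it receives. Indeed, its past and its other $r-1$ queries and vectors are fixed by the conditioning. The coordinates $z$ of its $k$-th vector are functions of $y$ and $a_{j+1},\dots,a_m$. Its rewards under $\Prob'$ have no further dependence on $\xi$.

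For a possible transcript $\ell$ of the phase, define two indicators. Let $\psi_\ell(O)=1$ if the other agents, when fed the messages from $v$ listed in $\ell$, send to $v$ exactly the messages listed in $\ell$. Define $\psi'_\ell(y,w,\chi)$ in the same way for $v$, and let $s_{k,\ell}(y,w,\chi)$ be the sign it then chooses. These functions are defined for every $w\in\mathcal W$.

By induction over rounds, $\psi_\ell\psi'_\ell=1$ exactly when running the two sides against each other produces $\ell$. Hence $\sum_\ell\psi_\ell\psi'_\ell\le1$ for all arguments. For each of the at most $2Q^{n/16}$ transcripts of length at most $(n/16)\log Q$, put
\[
f_\ell(u)=\ind{u\text{ is an unpredictable value}}\;\E'[\psi_\ell(O)\mid u_j=u],\qquad g_\ell(y,w)=\E_\chi[\psi'_\ell\,s_{k,\ell}],
\]
with $f_\ell=0$ off the support of $u_j$. These functions satisfy the hypotheses of Lemma~\ref{lem:sign}. Since $w$ depends on $O$ only through $u_j$,
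\[
\E'[\sigma s_k\bm 1_{\mathcal E_j}]=\E'\Big[\sigma\sum_\ell f_\ell(u_j)\,g_\ell(y,\ip{u_j}y-\xi)\Big]\le\frac1{20}.
\]
Averaging over $(Y_j,\omega_j)$ gives the same bound unconditionally.

\textbf{Step 4: summing the regret}. Because $\ind{s_k\ne\sigma}=(1-\sigma s_k)/2$, Step 3 gives $\Prob'(s_k\ne\sigma)\ge\frac12(\Prob'(\mathcal E_j)-\frac1{20})$. Applying Step 2 to both events yields
\[
\Prob(s_k\ne\sigma)\ge\tfrac12\Prob(\mathcal E_j)-\tfrac1{10}.
\]
By~\eqref{eq:good}, the right side is at least $1/10$ on average over the phases. This holds for every $k$ and every round of each phase, so
\[
R_v(T)\ge mL\cdot r\cdot\frac{2\Delta}{10}\ge\frac{Tr\Delta}{10}=\frac T{600}\Big(\frac{r^2}L\Big)^\beta\ge\frac1{600}(mr^2)^\beta T^{1-\beta}.
\]
Finally, a policy of cost at most $\frac c4\varepsilon Mmd\ln T$ has $\sum_vB_v\le\frac c2\varepsilon Mmd\ln T$. At least half of the agents then satisfy the traffic bound. Summing their regrets and choosing an instance no better than the average proves the group bound.\qed

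\subsection{Proof of Theorem~\ref{thm:upper}}
The first lemma is essentially due to Foster et al.~\cite{foster}. We include its short proof.

\begin{lemma}\label{lem:barrier}
If $\nu=\nu(\mathcal A,\theta)$, then for every $a_*\in\mathcal A$,
\[
\E_{a\sim\nu}\ip{a_*-a}{\theta_*}\le\frac{\kappa+1}\eta+\frac\eta2\,\E_{a\sim\nu}\ip a{\theta-\theta_*}^2.
\]
\end{lemma}
\begin{proof}
We work in the span of $\mathcal A$, which has dimension at most $\kappa$. The claim is trivial if the dimension is zero. Otherwise a maximizer exists by compactness, and $\bm D=\E_\nu[aa^\top]$ is invertible. Let $z^2=a_*^\top\bm D^{-1}a_*$ and $e^2=\E_\nu\ip a{\theta-\theta_*}^2$.

The derivative of the objective in~\eqref{eq:barrier} toward the point mass at $a_*$ is nonpositive, so $\E_\nu\ip{a_*-a}\theta\le(\kappa-z^2)/\eta$. By Cauchy--Schwarz, replacing $\theta$ by $\theta_*$ changes the left side by at most $ze+e$. Finally, $ze+e\le(z^2+1)/\eta+\eta e^2/2$.
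\end{proof}

Call a pull \textit{kept} if it belongs to the set $I$ of some epoch. If the horizon ends an epoch before any flag, $I$ consists of all its pulls. Whether a pull is kept is determined by the earlier pulls. We reveal each pull in three stages: its action, its reward, and its flag indicator $f_i$. We read $f_i/p_i$ as 0 when $p_i=0$.

\begin{lemma}\label{lem:epochs}
At most $J=1+2\lambda d\ln(2N^2)$ epochs begin. The algorithm aborts with probability at most $1/N$.
\end{lemma}
\begin{proof}
An update multiplies $\det\bm H$ by $1+x_{i_*}^\top\bm H^{-1}x_{i_*}/p_{i_*}\ge1+1/\lambda$. An epoch begins only if $\operatorname{tr}\bm H\le2N^2$, which implies $\det\bm H\le(2N^2)^d$. Since $\ln(1+1/\lambda)\ge1/(2\lambda)$, the first claim follows.

The total increase of the trace is $\sum_{i\text{ kept}}f_i\|x_i\|^2/p_i$, which has mean at most $N$. Aborting requires an increase of more than $2N^2-d\ge N^2$. Markov's inequality gives the second claim.
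\end{proof}

For a kept pull $i$, let $e_i=\ip{x_i}{\theta-\theta_*}$, where $\theta$ is the estimate of its epoch. Note that $|e_i|\le2$.

\begin{lemma}[Prediction Error]\label{lem:regression}
We have $\E\sum_{i\text{ kept}}e_i^2\le C\zeta^2N\ln^2N$.
\end{lemma}
\begin{proof}
Truncation shifts the conditional mean of a reward by at most $U^{-\varepsilon}=\zeta$, and $\|A_i-x_i\|\le\zeta$. We may therefore write
\[
\tilde X_i=\ip{x_i}{\theta_*}+b_i+w_i,\qquad|b_i|\le2\zeta.
\]
Here $b_i$ is determined before the reward is revealed. The term $w_i$ is conditionally centered, with conditional variance at most $U^{1-\varepsilon}=\zeta^2N/d$.

Fix an epoch and condition on everything before it. Let $(\theta,\bm H)$ be its state, and let $\delta=\theta-\theta_*$ and $h_i=x_i^\top\bm H^{-1}x_i$. Let $I'=\{i\in I:p_i<1\}$. A pull with $p_i=1$ is always flagged, so $I\setminus I'$ has at most one element. Define
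\[
S=\sum_{i\in I'}e_i^2,\qquad h=\sum_{i\in I'}h_i,\qquad g^{(1)}=\sum_{i\in I'}(e_i-b_i)x_i,\qquad g^{(2)}=\sum_{i\in I'}w_ix_i.
\]
The unrounded gradient is $g=\sum_vg_v=g^{(1)}-g^{(2)}$. The new matrix is $\bm H'=\bm H+\sum_{i\in I}f_ix_ix_i^\top/p_i$. Let $\theta^+=\mathrm{Proj}_{\bm H'}(\theta-2\bm H'^{-1}g)$ be the unrounded update. We define it for the last epoch too, whether or not the agents compute it.

The projection is nonexpansive in $\|\cdot\|_{\bm H'}$, and $\bm H'\succeq\bm H$. Hence
\begin{equation}\label{eq:step}
\|\theta^+-\theta_*\|_{\bm H'}^2\le\|\delta\|_{\bm H}^2+\sum_{i\in I}\frac{f_i}{p_i}e_i^2-4\ip g\delta+8\|g^{(1)}\|^2_{\bm H^{-1}}+8\|g^{(2)}\|^2_{\bm H^{-1}}.
\end{equation}
We bound the expectations of the last four terms. Since $f_i$ has conditional mean $p_i$,
\begin{equation}\label{eq:t1}
\E\sum_{i\in I}\frac{f_i}{p_i}e_i^2\le\E\sum_{i\in I}e_i^2\le\E S+4.
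\end{equation}
Membership in $I'$ is determined before the reward is revealed. Using $e_ib_i\le e_i^2/4+b_i^2$, we get
\begin{equation}\label{eq:t2}
\E\ip g\delta=\E\sum_{i\in I'}e_i(e_i-b_i)\ge\tfrac34\E S-4\zeta^2\,\E|I|.
\end{equation}
Next, $\lambda h\le\sum_{i\in I}p_i$, and $\E\sum_{i\in I}p_i=\E\sum_{i\in I}f_i\le1$. The matrix $\bm H$ is fixed during the epoch, so orthogonality of martingale differences gives
\begin{equation}\label{eq:t3}
\E\|g^{(2)}\|^2_{\bm H^{-1}}\le\frac{\zeta^2N}d\,\E h\le\frac{\zeta^2N}{\lambda d}.
\end{equation}
For $g^{(1)}$, the triangle and Cauchy--Schwarz inequalities give
\[
\|g^{(1)}\|^2_{\bm H^{-1}}\le h\sum_{i\in I'}(e_i-b_i)^2\le h\,(2S+8\zeta^2|I|),
\]
which is always at most $16N^2$. The running product of $(1-f_i)\exp(p_i)$ over the epoch is a nonnegative supermartingale starting at 1. By the maximal inequality, the values $p_i$ of the unflagged pulls in $I$ sum to at most $2\ln N$, except with probability $N^{-2}$. Outside this event, $h\le(1+2\ln N)/\lambda=1/16$. Therefore
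\begin{equation}\label{eq:t4}
8\,\E\|g^{(1)}\|^2_{\bm H^{-1}}\le\E S+4\zeta^2\,\E|I|+128.
\end{equation}
Substituting \eqref{eq:t1}--\eqref{eq:t4} into~\eqref{eq:step},
\begin{equation}\label{eq:drift}
\E\|\theta^+-\theta_*\|^2_{\bm H'}\le\|\delta\|^2_{\bm H}-\E S+20\zeta^2\,\E|I|+132+\frac{8\zeta^2N}{\lambda d}.
\end{equation}

It remains to account for rounding. If another epoch follows, then $\bm I\preceq\bm H'\preceq2N^2\bm I$. Rounding the $g_v$ changes $g$ by at most $M\sqrt d\,N^{-6}\le N^{-4}$ in Euclidean norm. Together with the final rounding, this moves the new estimate by at most $4N^{-4}$ in $\|\cdot\|_{\bm H'}$. The rounded and unrounded estimates both lie in the unit ball, so both are within $2\sqrt2N$ of $\theta_*$ in that norm. Their squared distances to $\theta_*$ thus differ by at most $16\sqrt2N^{-3}\le3$.

We now sum~\eqref{eq:drift} over the at most $J$ epochs, starting from $\|\theta_*\|^2\le1$. Each epoch adds at most 3 for rounding and at most 4 for the pull in $I\setminus I'$. This gives
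\[
\E\sum_{i\text{ kept}}e_i^2\le1+20\zeta^2N+J\Big(139+\frac{8\zeta^2N}{\lambda d}\Big).
\]
The lemma follows because $J=O(\lambda d\ln N)$, $\lambda=O(\ln N)$ and $d\le\zeta^2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a kept pull, $\ip{A_i}{\theta-\theta_*}^2\le2e_i^2+8\zeta^2$. Being kept is determined before the action is drawn, so Lemma~\ref{lem:barrier} applies to each kept pull. With Lemma~\ref{lem:regression}, their total expected regret is at most
\[
\frac{(\kappa+1)N}\eta+C\eta\zeta^2N\ln^2N=O\big(\sqrt\kappa\,\zeta N\ln N\big)=O\big(\sqrt\kappa\,d^\beta N^{1-\beta}\ln N\big).
\]
Each epoch is followed by at most $M(6\gamma_*+1)$ discarded pulls, each with regret at most 2. By Lemma~\ref{lem:epochs}, these contribute $O(dM(1+\gamma_*)\ln^2N)$. Pulls after an abort contribute at most 2 in expectation.

In each epoch, a tree edge carries at most six messages. Each contains a header, at most one index, and at most two vectors. The coordinates of these vectors are multiples of $N^{-6}$ of magnitude at most $N(1+U)\le2N^2$. Each message therefore has $O(d\ln N)$ bits, and each tree edge carries $O(Jd\ln N)=O(d^2\ln^3N)$ bits in total.
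\end{proof}

\subsection{Proofs for the Communication Threshold}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The first lower bound is Theorem~\ref{thm:lower} with $r=1$ and $m=\lfloor d/3000\rfloor$. For the first upper bound, each agent runs Algorithm~\ref{alg:main} alone, with $M=1$, and sends nothing. The second upper bound is Theorem~\ref{thm:upper} with $\kappa=2$. The extra condition on $T$ is equivalent to $dM(1+\gamma_*)\ln N\le d^\beta N^{1-\beta}$, so the delay term is absorbed.

For the second lower bound we combine the constructions of~\cite{chu} and~\cite{bubeck}. Use $d$ phases of length $L=\lfloor T/d\rfloor$. In phase $j$, every agent chooses between the $j$-th basis vector and its negative. Let $\alpha=1/(2ML)$ and $\theta_*=\alpha^\beta\sigma$, with $\sigma$ uniform on $\{-1,1\}^d$. Then $\|\theta_*\|\le\sqrt d\,(d/T)^{\varepsilon/2}\le1$.

An action with mean $\mu$ pays $\mu/\alpha$ with probability $\alpha$ and 0 otherwise, which satisfies Definition~\ref{def:tails}. With probability at least $1/2$, independently of $\sigma$, all $ML$ rewards in phase $j$ are zero. On that event the actions of the phase are independent of $\sigma_j$, whatever the agents communicate. Each action is thus wrong with probability at least $1/4$. The group regret is at least $dLM\alpha^\beta/2\ge c\,d^\beta(MT)^{1-\beta}$.
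\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
The upper bound is Theorem~\ref{thm:upper} with $\kappa=d$ and $\beta=1/2$, since $M(1+\gamma_*)\le\sqrt{MT}$.

For the lower bound, let $c_1$ be a small universal constant, and take
\[
m=\big\lfloor\min\{d/3000,\;c_1M/\Lambda^2\}\big\rfloor,\qquad r=\lfloor d/(3000m)\rfloor.
\]
Then $m\ge1$ when $M\ge\Lambda^2/c_1$, and $r\ge d/(6000m)$. If the cost were at most $\frac c4Mmd\ln T$, Theorem~\ref{thm:lower} would give a Gaussian instance with group regret at least
\[
\frac M{1200}\cdot\frac d{6000}\sqrt{T/m}.
\]
For small enough $c_1$ this exceeds $\Lambda d\sqrt{MT}$, a contradiction.
\end{proof}

\end{document}
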